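# A Short Proof of ε-Efficiency for the Reference-Point-Based Branch and Bound Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu and Yang proposed a branch and bound algorithm guided by reference points and asserted that it obtains ε-efficient solutions in the region of interest. We prove that every returned point in that region is ε-efficient, using one chain of three inequalities. The proof involves no Lipschitz constants, box widths or midpoints, and it covers the points found by heuristic search. Their theorem as printed, which concerns all returned points, is false, as a problem in one variable shows. We recover its conclusion with the same ε in two ways: by a final check on the output, or, for box constraints and fixed scalarizing functions, by an explicit condition on the two precision parameters.

**Keywords** Multiobjective optimization · Branch and bound algorithm · Reference point · ε-efficient solution

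**Mathematics Subject Classification** 90C26 · 90C29

## 1 Introduction

A problem with conflicting objectives usually has many Pareto solutions, of which a decision maker cares about only a few. Branch and bound methods such as [1, 2] approximate all of them. The reference-point-based branch and bound algorithm (RBB) of Wu and Yang [6] saves work by also discarding boxes that score poorly under an achievement scalarizing function [5]. Their main result [6, Theorem 3] states that every point returned by RBB is ε-efficient.

The proof in [6] takes the returned point to be the midpoint of a box. It converts the stopping rule into an estimate on box widths, builds an auxiliary lower bound from the largest Lipschitz constant, and treats competitors in the same box and in other current boxes separately. The argument reappears for a related algorithm in [7, Theorem 5], with the restriction to midpoints made explicit. Eichfelder, Kirst, Meng and Stein [1] instead read approximate optimality from the gap between two bound sets, and Warnow [4] develops a general theory of such gaps. Their enclosures require lower bounds for the whole Pareto front, which RBB does not retain.

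In this paper, we apply the gap viewpoint to the part of objective space that the preference test never rejects. This part is closed downwards, and that is the only property of the test we need. The concluding contradiction with a nondominated set of lower bounds is taken from [6]. We also use, and reprove, two standard facts: every feasible point is weakly dominated by a Pareto solution [3], and dominance tests preserve Pareto solutions [2, 7].

We do not prove the literal statement of [6, Theorem 3], because it is false: a box discarded on grounds of preference may contain a point that improves on a returned point by more than ε in every objective. Our results are as follows.

- No returned point, midpoint or not, can be improved by ε within the boxes of the last iteration. These are the only competitors considered in [6] (Theorem 1).
- Every returned point in the region of interest is ε-efficient for the whole problem (Theorem 1).
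- The printed conclusion holds in general after a final check on the output (Corollary 1). For box constraints and fixed scalarizing functions, it holds without this check when the width tolerance is small enough (Corollary 2).

Section 2 fixes notation and Section 3 recalls RBB. Section 4 contains the convergence results, and Section 5 the counterexample.

## 2 Basics of multiobjective optimization

We consider

$$\min_{x\in\Omega}\ F(x)=(f_1(x),\dots,f_m(x))^T,\tag{2.1}$$

where $\Omega\neq\emptyset$ is the subset of a compact box in $\mathbb R^n$ defined by continuous constraints $g_j(x)\ge0$. Each $f_i$ has Lipschitz constant $L_i>0$ for the Euclidean norm. Put $L=(L_1,\dots,L_m)^T$, $\lambda=\max_iL_i$ and $e=(1,\dots,1)^T$.

For vectors, $a\leqq b$ means $a_i\le b_i$ for all $i$. We write $a\le b$, and say that $a$ *dominates* $b$, if also $a\ne b$. Thus $a\leqq b\le c\leqq d$ implies $a\le d$.

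**Definition 1.** Let $\varepsilon\ge0$. A point $\tilde x\in\Omega$ is *$\varepsilon$-efficient* if no $y\in\Omega$ satisfies $F(y)\le F(\tilde x)-\varepsilon e$. For $\varepsilon=0$ it is called a *Pareto solution*.

A reference point $r\in\mathbb R^m$, positive weights $w_i$ and a coefficient $\rho>0$ define the *achievement scalarizing function* (ASF)

$$s(z)=\max_i\frac{z_i-r_i}{w_i}+\rho\sum_{i=1}^m\frac{z_i-r_i}{w_i}.\tag{2.2}$$

It is strictly increasing in each coordinate. The decision maker supplies a nonempty finite family $S$ of ASFs and a parameter $\sigma>0$. The *region of interest* is described informally in [6]. We use the set that corresponds to the discarding test:

$$Z=\Big\{z\in\mathbb R^m:\ s(z)\le\min_{x\in\Omega}s(F(x))+\sigma\ \text{ for some }s\in S\Big\}.$$

Finally, $d_h(A,A')=\max_{a\in A}\min_{a'\in A'}\|a-a'\|$ is the directed Hausdorff distance between finite sets.

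## 3 Reference-point-based branch and bound algorithm

### 3.1 The discarding test

A box $B$ with midpoint $m(B)$ and width (diameter) $\omega(B)$ receives the lower bound $l(B)=F(m(B))-\frac12\omega(B)L$. The Lipschitz condition gives

$$l(B)\leqq F(x)\leqq l(B)+\lambda\omega(B)e\qquad(x\in B).\tag{3.1}$$

RBB keeps an archive $\mathcal X^p\subseteq\Omega$ with image $\mathcal U^p=F(\mathcal X^p)$. We say that a test *rejects* $z\in\mathbb R^m$ if for every $s\in S$ there is a vector $u$ in the current set $\mathcal U^p$ with $s(u)<s(z)-\sigma$. Following [6, Algorithm 1], a box $B$ is discarded if

a) $l(B)$ is rejected, or

b) some $u\in\mathcal U^p$ dominates $l(B)$.

**Definition 2.** A vector is *admissible* for a run of RBB if no test in that run rejects it.

The next lemma records what we need about preferences.

**Lemma 1.** *If $z$ is admissible and $z'\leqq z$, then $z'$ is admissible. If $S$ is fixed during the run, every vector in $Z$ is admissible.*

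*Proof.* The first claim holds because ASFs are increasing. The second holds because $\mathcal U^p\subseteq F(\Omega)$. ∎

### 3.2 The complete algorithm

Given $\varepsilon,\delta>0$ and an integer $M$, RBB starts from the initial box and performs the following steps for $k=1,2,\dots$ [6, Algorithm 2].

1. Bisect each surviving box across a longest edge, and drop boxes shown to contain no feasible point. Denote the resulting collection by $\mathcal B_k$ and the common width of its boxes by $\omega_k$.
2. Let $\mathcal L_k^p$ consist of the nondominated elements of $\{l(B):B\in\mathcal B_k\}$, and let $\mathcal B^p$ be the corresponding boxes. Restart the archive with their feasible midpoints.
3. Apply the discarding test to all boxes.
4. Run a heuristic search in each box of $\mathcal B^p$ and, if $|\mathcal U^p|<M$, in each surviving box. A feasible point found enters the archive unless its image is dominated in $\mathcal U^p$, and it displaces the points whose images it dominates.
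5. Apply the discarding test again. If $d_h(\mathcal U^p,\mathcal L^p_k)\le\varepsilon$ and $\omega_k\le\delta$, stop and return $\mathcal X=\mathcal X^p$.

We have made explicit that archived points are feasible, as Definition 1 requires. Note that $\mathcal B_k$ denotes the collection before the tests of iteration $k$, and that $\omega_{k-1}\le2\omega_k$.

Wu and Yang also describe a *normalization*. It divides $z_i-r_i$ in (2.2) by the difference between the largest current upper bound and the smallest current lower bound for $f_i$. It also exempts from discarding a box attaining that smallest lower bound. Our results allow normalization unless stated otherwise.

## 4 Convergence results

We begin by showing that the lower bounds remain valid for all admissible images, even those of discarded points.

**Lemma 2.** *Let $y\in\Omega$ have an admissible image. In every iteration $k$, some $B\in\mathcal B_k$ satisfies $l(B)\leqq F(y)$.*

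*Proof.* Let $x$ minimize $\sum_if_i$ over the compact set $\{x'\in\Omega:F(x')\leqq F(y)\}$. Then $x$ is a Pareto solution, and any box $B$ containing $x$ has $l(B)\leqq F(x)\leqq F(y)$. Such a box is never removed: it contains a feasible point, a) fails by Lemma 1, and b) fails because $x$ is a Pareto solution. Hence every $\mathcal B_k$ contains such a box. ∎

The main theorem now follows from the stopping rule.

**Theorem 1.** *Suppose that RBB stops in iteration $K$, and let $\tilde x\in\mathcal X$.*

1. *No feasible $y$ in a box of $\mathcal B_K$ satisfies $F(y)\le F(\tilde x)-\varepsilon e$.*
2. *If $F(\tilde x)-\varepsilon e$ is admissible, then $\tilde x$ is an $\varepsilon$-efficient solution of (2.1). In particular, for fixed $S$, every returned point with image in $Z$, or even in $Z+\varepsilon e$, is $\varepsilon$-efficient.*

*Proof.* Suppose that $y\in\Omega$ violates one of the assertions. Then $l(B)\leqq F(y)$ for some $B\in\mathcal B_K$, by (3.1) for the first assertion and by Lemmas 1 and 2 for the second. The stopping rule provides $l\in\mathcal L_K^p$ with $\|F(\tilde x)-l\|\le\varepsilon$. Therefore

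$$l(B)\ \leqq\ F(y)\ \le\ F(\tilde x)-\varepsilon e\ \leqq\ l .$$

So $l(B)$ dominates $l$, contrary to the definition of $\mathcal L_K^p$. ∎

Only the left inequality of (3.1) was used. The proof therefore applies to any valid lower bounds, any subdivision rule and any heuristic. It also applies with any larger number in place of $\varepsilon$.

The rest of this section is not needed for Theorem 1. We first give two ways of obtaining an output that is ε-efficient throughout. Both use the following observation. If $\Omega$ is a box and $y\in\Omega$ has an admissible image, then in iteration $k$, from Step 2 onwards,

$$u\leqq F(y)+\tfrac12\lambda\omega_ke\quad\text{for some }u\in\mathcal U^p.\tag{4.1}$$

Indeed, Lemma 2 and the finiteness of $\mathcal B_k$ give $l\in\mathcal L_k^p$ with $l\leqq F(y)$. Step 2 puts the midpoint image $l+\frac12\omega_kL$ into $\mathcal U^p$, and Step 4 replaces vectors only by smaller ones.

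The first way is a final check, for which it suffices to record the ASFs and the numbers $\min_{u\in\mathcal U^p}s(u)$ used in the tests.

**Corollary 1.** *Let RBB stop in iteration $K$ and return*
$$\mathcal X'=\{\tilde x\in\mathcal X: F(\tilde x)-\varepsilon e\text{ is admissible}\}$$
*in place of $\mathcal X$. Then every returned point is $\varepsilon$-efficient. If $\Omega$ is a box and $\lambda\omega_K\le2\varepsilon$, then for each $y\in\Omega$ with admissible image there is $\tilde x\in\mathcal X'$ with $F(\tilde x)\leqq F(y)+\varepsilon e$.*

*Proof.* The first claim is Theorem 1. For the second, (4.1) gives $\tilde x\in\mathcal X$ with $F(\tilde x)-\varepsilon e\leqq F(y)$, and Lemma 1 shows that $\tilde x\in\mathcal X'$. ∎

Under these conditions and for fixed $S$, the checked output is thus nonempty and approximates every feasible image in the region of interest. The second way leaves the algorithm unchanged.

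**Corollary 2.** *Let $\Omega$ be a box and let RBB run without normalization. Let $\kappa$ be the largest ratio $w_i/w_j$ within any ASF of $S$. Then every returned point is $\eta$-efficient, where $\eta=\max\{\varepsilon,(2+\kappa)\lambda\delta\}$. In particular, every returned point is $\varepsilon$-efficient if $\delta\le\varepsilon/((2+\kappa)\lambda)$.*

*Proof.* Let $\tilde x$ be returned in iteration $K$. If $K=1$, then $\mathcal B_K$ covers $\Omega$ and the first part of Theorem 1 applies. Otherwise $\tilde x$ lies in a box $P$ of width at most $2\delta$ that survived iteration $K-1$. By (3.1),

$$F(\tilde x)-\eta e\leqq l(P)-\kappa\lambda\delta e .$$

Since $P$ passed Step 3 of that iteration, some $s\in S$ satisfies $s(l(P))\le s(u)+\sigma$ for all $u$ then in $\mathcal U^p$. Let $y$ minimize $s\circ F$ on $\Omega$. As $F(y)\in Z$, (4.1) allows us to take $u\leqq F(y)+\lambda\delta e$. With $c=1/\max_iw_i+\rho\sum_i1/w_i$, formula (2.2) gives

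$$ct\le s(z+te)-s(z)\le\kappa ct\qquad(z\in\mathbb R^m,\ t\ge0).$$

Consequently,

$$s(F(\tilde x)-\eta e)\le s(l(P))-\kappa c\lambda\delta\le s(u)-\kappa c\lambda\delta+\sigma\le s(F(y))+\sigma .$$

Thus $F(\tilde x)-\eta e\in Z$, and Theorem 1 applies with $\eta$ in place of $\varepsilon$. ∎

**Remark.** Like [6, Theorem 3], these results concern runs that stop. The termination argument of [6] treats archives of midpoints. For a box $\Omega$, it extends to any heuristic if Step 4 refuses images farther than $\varepsilon$ from $\mathcal L^p_k$. In both situations $d_h(\mathcal U^p,\mathcal L_k^p)\le\max\{\varepsilon,\frac12\omega_k\|L\|\}$, so RBB stops at the latest when $\omega_k\le\theta:=\min\{\delta,2\varepsilon/\|L\|\}$. On the unit cube $\omega_{nq}=2^{-q}\sqrt n$, so at most $n\max\{1,\lceil\log_2(\sqrt n/\theta)\rceil\}$ iterations are needed.

## 5 A counterexample

We now show that the admissibility hypothesis in Theorem 1 cannot be deleted, whatever heuristic and value of $M$ are used. Let $\Omega=[0,16]$, and let $F$ interpolate the following values linearly.

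| $x$ | 0 | 2 | 4 | 8 | 14 | 16 |
|---|---|---|---|---|---|---|
| $f_1$ | −1.6 | 0.4 | 0 | 0 | 2 | 2 |
| $f_2$ | 0.4 | 2.4 | 2 | 2 | 0 | 0 |

Then $L=(1,1)$. Take one reference point $r=(2,0)$, and

$$w=(1,1),\quad\rho=10^{-6},\quad\sigma=0.05,\quad\varepsilon=1.5,\quad\delta=2.$$

On $[4,16]$ we have $f_1+f_2=2$ and $s\circ F=f_2\ge0$. On $[0,4]$ we have $s\circ F\ge0.4-3.2\rho>0$. Since $s(r)=0$ and $s$ is strictly increasing, a box with $l(B)\leqq r$ satisfies neither a) nor b).

*Iteration 1.* The lower bounds are $(-4,-2)$ and $(-\frac83,-\frac{10}3)$. Both boxes survive, and $\omega_1=8>\delta$.

*Iteration 2.* From left to right, the lower bounds are

$$(-1.6,\,0.4),\qquad(-2,\,0),\qquad(-\tfrac43,\,-\tfrac23),\qquad(0,\,-2).$$

The last three form $\mathcal L_2^p$, and their boxes survive. The set $\mathcal U^p$ contains $F(14)=r$. As $s(-1.6,0.4)=0.4-3.2\rho>\sigma$, Step 3 discards $[0,4]$. The run continues because $\omega_2=4>\delta$.

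*Iteration 3.* Six boxes of width $2=\delta$ cover $[4,16]$. Their images lie on the line $z_1+z_2=2$, and their lower bounds on the line $z_1+z_2=0$. Hence all lower bounds belong to $\mathcal L_3^p$, and no archived point can be displaced. For $x$ in any of these boxes $B$, we have $F(x)-l(B)=(1+t,1-t)$ with $|t|\le\frac13$. Therefore

$$d_h(\mathcal U^p,\mathcal L_3^p)\le\sqrt{20}/3<1.5,$$

and RBB stops. Its output contains a midpoint $\tilde x\in\{5,7\}$ with $F(\tilde x)=(0,2)$. However,

$$F(0)=(-1.6,\,0.4)\le(-1.5,\,0.5)=F(\tilde x)-\varepsilon e,$$

so $\tilde x$ is not $\varepsilon$-efficient.

Here $\tilde x$ is a midpoint, its lower bound is nondominated, and $\varepsilon\ge\frac12\omega_3\|L\|=\sqrt2$, as in the proof of [6, Theorem 3]. That proof misses the competitor $y=0$, whose box was discarded one iteration earlier.

Normalization does not change the outcome. Its divisors are at least $2$ in the first two iterations, so $s\circ F\ge-1.8\rho>-\sigma$ and boxes with $l(B)\leqq r$ still survive. In the second iteration the divisors are at most $4.4$, so $s(l([0,4]))>0.09>\sigma$. This box has the smallest lower bound in neither objective and is again discarded. The stopping test in the third iteration does not involve $s$.

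## 6 Conclusion

The ε-efficiency of the points that RBB returns in the region of interest follows from two facts. The preference test spares a set that is closed downwards, and the stopping rule places every returned image within ε of a nondominated lower bound. Outside that region the guarantee can fail. The final check of Corollary 1 restores it for the whole output, and under the assumptions of Corollary 2 a sufficiently small δ does so as well.
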